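# Sharp Guarantees for Index Policies in Multiarmed Bandits with Deadlines and Grace Periods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the multiarmed bandit problem with deadlines, Markovian projects compete for one server, every engagement incurs a continuation charge, and each project expires at its own deadline. Niño-Mora (2008) proposed engaging a project of highest finite-horizon index and supported this policy by experiments. The index is nonprocrastinating: it never rises as a deadline approaches. This paper determines the policy's worst-case performance when it receives a grace period and is compared with the optimum for the original deadlines. If all deadlines are extended by $\sigma$ times the largest one, the policy earns at least a fraction $\min\{1,\sigma\}$ of that optimum. If each is extended by $\sigma$ times its own length, it earns at least a fraction $\sigma/(1+\sigma)$. These bounds hold for all finite-state projects, charges and discount factors.

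For the undiscounted model with arbitrary charges, we prove converses. Under the uniform extension, no deterministic index rule has a better guarantee, and no polynomial-time policy guarantees a constant above $2\sigma$ unless NP = RP. Under the proportional extension, no deterministic nonprocrastinating index rule has a better guarantee. However, a rule that favors urgent projects does strictly better for every $\sigma>0$, and for $\sigma\ge7$ an index rule recovers the entire optimum.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes; F.2.2 [Analysis of Algorithms and Problem Complexity]: Sequencing and scheduling

**General Terms:** Algorithms, Performance, Theory

**Keywords:** multiarmed bandits, deadlines, index policies, procrastination, resource augmentation, hardness of approximation

## 1. INTRODUCTION

### 1.1 Motivation and Background

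Anyone who runs several uncertain projects against deadlines would like to score each project separately and work on the one with the best score. For discounted projects without deadlines, Gittins and Jones [8] showed that this can be done with no loss. Deadlines destroy that result. We ask which score is then best, how much it loses, and whether it should rise as a deadline approaches.

We use the *multiarmed bandit problem with deadlines* (MABPD) of Niño-Mora [18]. Project $m\in\{1,\dots,M\}$ is a finite Markov chain with a given initial state, transition probabilities $p_m(i,j)$, rewards $R_m(i)$ and an integer deadline $T_m\ge1$. It is *live* in periods $0,\dots,T_m-1$, and at most one live project is engaged per period. An engaged project makes a transition, independently of the others, and yields the net reward
$$r_m(i)\triangleq R_m(i)-\nu,$$
where $\nu$ is the continuation charge. The other projects stay frozen. Write $X_m(t)$ for the state, $a_m(t)\in\{0,1\}$ for the action, and $0<\beta\le1$ for the discount factor. The optimal value is
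$$V^*\triangleq\max_\pi\ \mathbb E^\pi\Big[\sum_{m=1}^M\sum_{t=0}^{T_m-1}\beta^t a_m(t)\,r_m(X_m(t))\Big],\tag{1}$$
where $\pi$ ranges over nonanticipative randomized policies. Idling is allowed, so $V^*\ge0$.

The policy proposed in [18] ranks projects by the finite-horizon index of Bradt, Johnson and Karlin [3], identified there as a *marginal productivity index* (MPI). That paper computes the index of a $T$-horizon $n$-state project in $O(T^2n^3)$ arithmetic operations and finds the policy nearly optimal on random two-project instances. It gives no performance bound. It also observes that the usual advice against procrastination, which this index embodies, has lacked analytical support.

Known guarantees concern narrower models. Lattimore [15] bounds the regret of the finite-horizon index policy for Gaussian bandits. For a common deadline and nonnegative net rewards, Guha and Munagala [11] obtain the ratio $1/2-\varepsilon$ under a martingale assumption. Without that assumption, Gupta et al. [12] obtain $1/48$ and Ma [17] obtains $4/27$, both by rounding a linear program that couples the projects. Guha [10] shows that the analysis of Ma's rounding is tight. We know of no earlier guarantee for the MPI policy on general Markovian projects, or for problem (1) with net rewards of both signs.

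With rigid deadlines, no tractable policy has a constant guarantee for (1) unless NP = RP, as we show below. We therefore use resource augmentation, as in scheduling [14] and stochastic knapsack problems [2, 16]. The policy under study receives integer *grace periods* $G_m\ge0$ and works to the deadlines $D_m\triangleq T_m+G_m$. The benchmark remains $V^*$. With $T_{\max}\triangleq\max_mT_m$, the two main cases are:

- *uniform grace*, where $G_m=\lfloor\sigma T_{\max}\rfloor$;
- *proportional grace*, where $G_m=\lfloor\sigma T_m\rfloor$.

When $\beta=1$, proportional grace amounts to working $1+\sigma$ times faster. A rule *guarantees* $\rho$ if it earns at least $\rho V^*$ on every instance.

### 1.2 Goals and Contributions

Our main goal is to establish in what sense the finite-horizon index is the right index. The table gives the best possible guarantees for $\beta=1$, $\sigma>0$ and arbitrary charges. Index rules are deterministic and are defined in Section 2.2.

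| Policies | Uniform grace | Proportional grace |
|---|---|---|
| MPI policy | $\min\{1,\sigma\}$ | $\sigma/(1+\sigma)$ |
| Nonprocrastinating index rules | $\min\{1,\sigma\}$ | $\sigma/(1+\sigma)$ |
| All index rules | $\min\{1,\sigma\}$ | above $\sigma/(1+\sigma)$, and $1$ if $\sigma\ge7$ |

The MPI policy achieves its guarantees for every $0<\beta\le1$ (Theorem 3.4). In particular, it earns at least the optimum when a common deadline is doubled. The matching upper bounds (Theorem 5.2) are unconditional and allow unlimited computation on each project. The last entry is Theorem 7.1. Thus, in the worst case, the advice against procrastination costs an index rule nothing under uniform grace, but has a positive cost at every level of proportional grace.

Our second goal is to compare the MPI policy with policies that examine all projects jointly. Theorem 6.1 treats undiscounted instances with a common deadline. Unless NP = RP, no polynomial-time policy guarantees a constant above $2\sigma$, and without grace none guarantees $M^{-1+\delta}$ for any $\delta>0$. If cost is counted in arithmetic operations, as in [18], the reduction applies to every constant above $\sigma$.

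These impossibility results use a positive charge, very large stakes and very small probabilities. They are not claimed for $\nu=0$ or for a fixed $\beta<1$. We leave open the factor of two in the Turing model, and the exact value of the last table entry for $\sigma<7$.

### 1.3 Organization of the Paper

Section 2 reviews the index and defines index rules. Section 3 proves the guarantees for the MPI policy. Section 4 introduces the special model used for the converses. Sections 5 and 6 apply it to index rules and to polynomial-time policies. Section 7 shows what procrastination gains.

## 2. FINITE-HORIZON INDEXATION

### 2.1 The Index and Its Stopping Problem

Consider one project, and let $\xi_k$ be its state after $k$ engagements. Its *net index* in state $i$ with $d\ge1$ periods to go is
$$\lambda(d,i)\triangleq\max_{1\le\tau\le d}\frac{\mathbb E_i\sum_{k<\tau}\beta^kr(\xi_k)}{\mathbb E_i\sum_{k<\tau}\beta^k},\tag{2}$$
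where $\tau$ is a stopping time. This is the index of [3, 18] minus $\nu$. It is nondecreasing in $d$.

For $c\in\mathbb R$, define
$$Q_c(d,i)\triangleq\max_{1\le\tau\le d}\mathbb E_i\sum_{k<\tau}\beta^k\big(r(\xi_k)-c\big),\qquad W_c(d,i)\triangleq\max\{0,Q_c(d,i)\},$$
and $W_c(0,i)\triangleq0$. Dynamic programming gives
$$Q_c(d,i)=r(i)-c+\beta\sum_jp(i,j)W_c(d-1,j).\tag{3}$$
By (2), $Q_c(d,i)$ has the same sign as $\lambda(d,i)-c$. Hence $Q_c(d,i)$ is attained by engaging the project once and then continuing exactly as long as time remains and the current index exceeds $c$.

### 2.2 Index Rules

An *index rule* assigns to each project a real table $I_m(d,i)$. The table may be any deterministic function of that project's chain, rewards, deadline and grace period, and of $\nu$ and $\beta$. At time $t$ the rule engages a live project with largest $I_m(D_m-t,X_m(t))$ if this number is positive, and otherwise idles. Our positive results allow any tie-breaking. In the negative results, ties go to the smallest label.

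A rule is *nonprocrastinating* if its table does not depend on $T_m$ or $G_m$ and is nondecreasing in $d$. Of two otherwise identical projects, the one with the later deadline then has at least as high an index, as required in [18]. The *MPI policy* is the nonprocrastinating rule $I_m=\lambda_m$.

We will also use the following fact. If the projects are partitioned into classes with separate optimal values $V_j^*$, then
$$V^*\le\sum_jV_j^*.\tag{4}$$
Indeed, whatever a policy earns from one class can be earned from that class alone, by simulating the other projects and idling during their periods.

## 3. WORK-CHARGE ANALYSIS

This section adapts Weber's prevailing-charge argument [19]. The MPI policy and the benchmark are assigned different charges, which we then compare along each sample path.

Draw all trajectories $(\xi_{m,k})_{k\ge0}$ in advance. On these trajectories, run both the MPI policy with deadlines $D_m$ and an arbitrary policy $\pi$ with deadlines $T_m$.

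In the MPI run, the *top index* at time $t$ is the largest index of a live project, or $-\infty$ if none is live. Let $\Lambda_t$ be the minimum of the top index over times $0,\dots,t$.

**PROPOSITION 3.1.** *The MPI policy is active at time $t$ iff $\Lambda_t>0$. For each project $m$,*
$$\mathbb E^{\rm MPI}\sum_t\beta^ta_m(t)r_m(X_m(t))=\mathbb E^{\rm MPI}\sum_t\beta^ta_m(t)\Lambda_t.$$

*Proof.* The index of a resting project cannot increase. Hence once the policy idles it idles forever, which gives the first claim.

Suppose that at time $t$ the top index equals $\Lambda_t=c>0$ and project $m$ is engaged. All other indices stay at most $c$ while $m$ is engaged. The policy therefore keeps engaging $m$ as long as it is live with index above $c$. Call this stretch a *spell*. Throughout the spell, $\Lambda$ equals $c$. Just after it, the top index is at most $c$, and so it again equals $\Lambda$.

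The active periods are thus partitioned into spells, starting at time 0. By Section 2.1, given the history at the start of the spell above, its expected discounted total of $r_m-c$ is $\beta^tQ_c(D_m-t,X_m(t))=0$. Sum over the spells of $m$. ∎

For $0\le k<T_m$, assign to the $(k+1)$st engagement of project $m$ by $\pi$ the *charge*
$$\gamma_{m,k}\triangleq\min_{0\le j\le k}\lambda_m(T_m-j,\xi_{m,j}).$$

**PROPOSITION 3.2.** *The expected discounted net reward that $\pi$ earns from a project is at most the expected discounted sum of the charges of its engagements of that project.*

*Proof.* Drop the label $m$. Put $U_k\triangleq W_{\gamma_k}(T-k,\xi_k)$ for $k<T$, and $U_T\triangleq0$. Then $U_k\ge0$ and $U_0=0$.

For $k<T$ we have $W_{\gamma_k}(T-k-1,\xi_{k+1})=U_{k+1}$. This is immediate if $k+1=T$ or $\gamma_{k+1}=\gamma_k$. Otherwise $\gamma_k>\gamma_{k+1}=\lambda(T-k-1,\xi_{k+1})$, and both sides vanish.

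Since $\gamma_k\le\lambda(T-k,\xi_k)$, we also have $U_k=Q_{\gamma_k}(T-k,\xi_k)$. Thus (3) gives
$$r(\xi_k)-\gamma_k=U_k-\beta\,\mathbb E[U_{k+1}\mid\xi_0,\dots,\xi_k].$$
Let $k(t)$ count the engagements before time $t$, and let $\mathcal H_t$ be the history including the action at $t$. Then
$$a(t)\big(r(\xi_{k(t)})-\gamma_{k(t)}\big)\le U_{k(t)}-\beta\,\mathbb E[U_{k(t+1)}\mid\mathcal H_t].$$
This is an equality when $a(t)=1$, and it reads $0\le(1-\beta)U_{k(t)}$ when $a(t)=0$. Multiply by $\beta^t$, take expectations and sum over $t<T$. The right side telescopes to $-\beta^T\mathbb EU_{k(T)}\le0$. ∎

For $c>0$, define:

- $\tau(c)\triangleq\min\{t:\Lambda_t\le c\}$;
- $k_m(c)$, the number of engagements of $m$ by the MPI policy before $\tau(c)$;
- $n_m(c)$, the number of engagements of $m$ by $\pi$ whose charge exceeds $c$.

**PROPOSITION 3.3.** *On every sample path, $\sum_mk_m(c)=\tau(c)$, and $n_m(c)\le k_m(c)$ whenever $G_m\ge\tau(c)$.*

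*Proof.* Omit the argument $c$. The MPI policy does not idle before $\tau$, which gives the identity. Let $G_m\ge\tau$. If $k_m\ge T_m$, the inequality is trivial. Otherwise, note that $m$ is live at time $\tau$ with at least $T_m$ periods to go, and that the top index is then at most $c$. For $k_m\le k<T_m$ it follows that
$$\gamma_{m,k}\le\lambda_m(T_m-k_m,\xi_{m,k_m})\le\lambda_m(D_m-\tau,\xi_{m,k_m})\le c.\tag{5}$$
Hence only the first $k_m$ engagements of $m$ can have charge above $c$. ∎

**THEOREM 3.4.** *Let $0<\beta\le1$, let the charge and grace periods be arbitrary, and put*
$$g\triangleq\frac{\min_m(G_m+1)}{T_{\max}},\qquad s\triangleq\min_m\frac{G_m+1}{T_m}.$$
*The MPI policy earns at least $\max\{\min\{1,g\},\,s/(1+s)\}\,V^*$. In particular, it guarantees $\min\{1,\sigma\}$ under uniform grace and $\sigma/(1+\sigma)$ under proportional grace.*

*Proof.* Let $S(j)\triangleq\sum_{t<j}\beta^t$ and $\bar n(c)\triangleq\sum_mn_m(c)$. Use $x^+=\int_0^\infty1_{\{x>c\}}\,dc$, and note that $j$ distinct periods have total discount at most $S(j)$. Propositions 3.1 and 3.2 give
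$$V^{\rm MPI}=\int_0^\infty\mathbb E\,S(\tau(c))\,dc,\qquad V^\pi\le\int_0^\infty\mathbb E\,S(\bar n(c))\,dc.$$
The function $S$ is increasing and $S(j)/j$ is nonincreasing. Hence a pathwise bound $\bar n\le\kappa\tau$ with $\kappa\ge1$ implies $V^\pi\le\kappa V^{\rm MPI}$. We prove two such bounds.

If $\tau\le\min_mG_m$, Proposition 3.3 gives $\bar n\le\tau$. Otherwise $\tau\ge gT_{\max}\ge g\bar n$. Thus $\kappa=\max\{1,1/g\}$ is valid.

Next, the projects with $G_m\ge\tau$ contribute at most $\tau$ to $\bar n$. Every other project has $T_m\le(G_m+1)/s\le\tau/s$, so $\pi$ engages these projects at most $\tau/s$ times in total. Thus $\kappa=1+1/s$ is valid. ∎

No extension is needed when projects have slack of their own. Suppose that $\lambda_m(T_m-s_m,i)^+=\lambda_m(T_m,i)^+$ for all $i$, where $0\le s_m<T_m$. This can be read off the index table. With $D_m=T_m$, the conclusion of (5) then holds whenever $\tau\le s_m$. Theorem 3.4 therefore applies under the original deadlines, with $s_m$ replacing $G_m$ in the bound.

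## 4. A SPECIAL MODEL WITH DEPOSITS

From now on $\beta=1$. The projects constructed here must be started early, so a policy that wants to complete many of them must keep many open at once. Whether that is safe depends on how their risks overlap, which no single project reveals. Rare long tasks that force an early start appear in [12]. Widely separated scales are used to encode a combinatorial problem in [9].

### 4.1 The Projects

Fix integers $n,\ell,h\ge2$, a number $K\ge1$ of *colors*, and an upper bound $N\ge n$ on the number of projects. Put
$$b\triangleq(\ell-1)n,\qquad L\triangleq n^2,\qquad T\triangleq n+nb+L=n+\ell L.$$
With $\eta\triangleq1/(16N^2K)$, define for the colors $1,\dots,K$
$$p_1\triangleq\eta,\qquad p_{k+1}\triangleq\eta\,p_k^{h-1},\qquad w_k\triangleq4N/p_k^h.\tag{6}$$
Also put $p_0\triangleq1/(4N^2w_K)$ and $w_0\triangleq4N/p_0$. Note that $p_{k+1}\le p_k/2$ for $k\ge1$, and that $w_1\le\dots\le w_K\le w_0$.

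For $A\subseteq\{1,\dots,K\}$, project $P(A)$ evolves as follows.

1. It is initially *fresh*. Its first engagement is its *start*. It then enters an *emergency* with probability $p_0$, and otherwise becomes *open*.
2. An open project needs $b$ engagements, the last of which is its *delivery*. It then enters a *repair of color $k$* with probability $p_k$, for each $k\in A$, and otherwise is *done*.
3. An emergency needs $\ell L$ engagements and a repair needs $L$. The project is then done, and stays so.

The state records the phase and the number of engagements left in it. Define the *deposit* $\Phi$ to be $0$ when the project is fresh or done, $w_K$ when it is open, $w_k$ during a repair of color $k$, and $w_0$ during an emergency. The net reward is
$$r(i)\triangleq1_{\{\text{engaging in state } i\text{ is a delivery}\}}+\Phi(i)-\sum_jp(i,j)\Phi(j).$$
This fits model (1) with $\nu=w_0$ and nonnegative rewards $R=r+\nu$. The deposits telescope, so every policy has value
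$$\mathbb E[\text{number of deliveries}]-\mathbb E\sum_m\Phi(\text{final state of }m).\tag{7}$$

### 4.2 Safe and Reckless Policies

**PROPOSITION 4.1.** *If $A_1,\dots,A_n$ are pairwise disjoint, some policy earns at least $n-1$ from $P(A_1),\dots,P(A_n)$ within $T$ periods.*

*Proof.* Start the projects in the first $n$ periods. If an emergency occurs, finish it at once and stop, which is possible because $T=n+\ell L$. This event has probability at most $Np_0$. It loses at most $n+nw_K\le2Nw_K$ relative to the target $n$, so its expected loss is at most $1/2$.

Otherwise deliver all $n$ projects, and use the last $L$ periods for the repair of highest color, if any. Each color belongs to at most one project. A repair of color $k$ is therefore left undone only if another project draws a higher color, and both draws occur with probability at most
$$p_k\sum_{j>k}p_j\le2\eta p_k^h.$$
The expected forfeited deposit from repairs is at most $\sum_k2\eta p_k^hw_k=8NK\eta\le1/2$. Apply (7). ∎

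Each project has two random outcomes, one at its start and one at its delivery. Draw all of them independently in advance. An outcome is *quiet* if it is neither an emergency nor a repair. For an instance with at most $N$ projects,
$$\mathbb P(\text{some outcome is not quiet})\le N(p_0+2\eta)\le\frac1{2N}.\tag{8}$$

The *quiet run* of a deterministic policy is its trajectory when all outcomes are quiet. The policy is *reckless* if in its quiet run either

(i) it starts some project $m$ at a time $t\ge D_m-\ell L$; or

(ii) at some time $t\ge\max_mD_m-hL$, there are $h$ open projects that share a color.

**PROPOSITION 4.2.** *Consider a deterministic policy on an instance with at most $N$ projects of the form $P(A)$.*

(a) *If it starts $u$ projects in its quiet run, its value is at most $u+1/2$.*

(b) *If it is reckless, its value is negative.*

*Proof.* Part (a) follows from (7) and (8).

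In case (i), consider the event that this start causes an emergency and all other outcomes are quiet. Its probability is at least $p_0/2$. The policy makes that start and cannot finish the emergency. The expected forfeited deposit is thus at least $p_0w_0/2=2N$.

In case (ii), let $k$ be the shared color. Consider the event that the delivery outcomes of these $h$ projects are all repairs of color $k$, and all other outcomes are quiet. Its probability is at least $p_k^h/2$. On this event the policy follows its quiet run until time $t$, since it has not yet seen any of those $h$ outcomes. Finishing all $h$ projects would take more than $hL$ further periods. One of them therefore ends open or under repair, with deposit at least $w_k$. The expected forfeited deposit is again at least $2N$.

There are at most $N$ deliveries, so (7) is negative in both cases. ∎

Given $\sigma\ge0$, put
$$t^*\triangleq\lfloor\sigma T\rfloor+n,\qquad\sigma_\ell\triangleq\frac{\sigma\ell}{\ell-1}.$$
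For a project with extended deadline $D=T+\lfloor\sigma T\rfloor$, we have $t^*=D-\ell L$. The number of projects done by time $t^*$ in a quiet run is at most
$$t^*/b\le\sigma_\ell n+\sigma+1.\tag{9}$$

**PROPOSITION 4.3.** *In the setting of Proposition 4.2, let $h=\ell$ and let all extended deadlines equal $T+\lfloor\sigma T\rfloor$. Let $O$ be the set of projects open at time $t^*$ in the quiet run. If the policy is not reckless, no $\ell$ members of $O$ share a color, and its value is at most $\sigma_\ell n+|O|+\sigma+2$.*

*Proof.* The first claim holds because (ii) fails at time $t^*$. Because (i) fails, every project started in the quiet run is open or done at time $t^*$. Apply (9) and Proposition 4.2(a). ∎

## 5. OPTIMALITY AMONG INDEX RULES

We first show that index comparisons cannot always distinguish disjoint color sets from sets with a common color. This is the promise of the multiparty disjointness problem [1], and the proof is a rectangle argument of the kind used in communication complexity.

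A *separable test* on $(A_1,\dots,A_n)$ asks whether $\sum_mf_m(A_m)\ge0$, for arbitrary real functions $f_m$.

**PROPOSITION 5.1.** *For all $n,C\ge1$ there is a $K$ with the following property. For any $C$ separable tests, there are two $n$-tuples of subsets of $\{1,\dots,K\}$ that give the same answers, one pairwise disjoint and the other having a color common to all its sets.*

*Proof.* Let $q=nC$ and $K=2^{C+1}nq^2$. Let a sequence in $\{1,\dots,K\}^q$ stand for the set of its entries. Initially, let each of $B_1,\dots,B_n$ contain all $K^q$ sequences.

Process the tests in turn. For the current test, let $x_m$ be a median of $f_m$ on $B_m$. If $\sum_mx_m\ge0$, keep in each $B_m$ the sequences with $f_m\ge x_m$. Otherwise keep those with $f_m\le x_m$. At the end, all answers are constant on $B_1\times\dots\times B_n$, and $|B_m|\ge2^{-C}K^q$.

Let $J_m$ be the set of colors appearing in $B_m$. Since $|B_m|\le|J_m|^q$,
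$$|J_m|\ge2^{-1/n}K>(1-1/n)K.$$
Some color therefore lies in every $J_m$, which gives the second tuple.

For the first tuple, choose $A_m\in B_m$ successively. The earlier choices use at most $nq$ colors. The fraction of all sequences that contain one of these colors is at most $nq^2/K<2^{-C}$, so some member of $B_m$ avoids them. ∎

Together with Theorem 3.4, the next theorem is our main result.

**THEOREM 5.2.** *Let $\beta=1$, with arbitrary continuation charges allowed.*

(a) *For $0\le\sigma<1$, no index rule guarantees any $\rho>\sigma$ under uniform grace, even on instances with a common deadline.*

(b) *For $\sigma\ge0$, no nonprocrastinating index rule guarantees any $\rho>\sigma/(1+\sigma)$ under proportional grace.*

*Proof.* Suppose that a rule guarantees $\rho>0$. Its value is never negative, so by Proposition 4.2(b) it is never reckless.

(a) Fix $\ell$ and $n$, and take $h=\ell$ and $N=n$. Consider the instances $P(A_1),\dots,P(A_n)$ with common deadline $T$.

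In a quiet run, each project stays within $b+2$ states: fresh, done and the $b$ open states. The run is determined by comparisons of table entries at these states with each other and with zero. Each comparison is a separable test. The number $C$ of possible comparisons depends on $n,\ell,\sigma$, but not on $K$.

Choose $K$ by Proposition 5.1. We obtain two instances with the same quiet run, one with disjoint color sets and one with a common color. On the second, Proposition 4.3 gives $|O|<\ell$. On the first, Propositions 4.1 and 4.3 then give
$$\rho(n-1)\le\sigma_\ell n+\ell+\sigma+2.$$
Letting $n\to\infty$ and then $\ell\to\infty$ yields $\rho\le\sigma$.

(b) Fix $\ell$, and put
$$\kappa\triangleq\lceil2\sigma\rceil+5,\qquad h\triangleq\lceil(1+\sigma)\kappa(\ell+1)\rceil.$$
Let $n\ge2h$ and $N=n(1+t^*)$. Form an instance with $n$ *urgent* projects $P(A_1),\dots,P(A_n)$ of deadline $T$, together with $t^*$ *copies* of each, of deadline $\kappa T$. Give the copies the smaller labels. Since $T\le(\ell+1)L$, every extended deadline is at most $hL$. Condition (ii) therefore applies at all times.

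As in (a), choose $K$, a disjoint tuple and a tuple with a common color such that all index comparisons at the fresh, open and done states agree.

No urgent project is engaged before $t^*$ in the quiet run. At the first such engagement, that project would still have a fresh copy. The copy has at least as high an index, because the rule is nonprocrastinating, and it has a smaller label.

Let $u$ be the number of copies started before $t^*$, and delete all other copies. This does not change the quiet run before $t^*$, and the two reduced instances again have the same quiet run.

The rule is not reckless on the reduced instance with a common color. By (i), its quiet run never starts an urgent project. By (ii), fewer than $h$ copies are open at time $t^*$. Hence
$$u\le t^*/b+h\le\sigma_\ell n+\sigma+1+h.\tag{10}$$
On the reduced disjoint instance, the rule therefore earns at most $u+1/2$.

On that instance, the benchmark can first earn $n-1$ from the urgent projects by Proposition 4.1. From time $T$, it can process the $u$ copies one at a time, stopping once it has finished any emergency or repair among them. Since $t^*\le(1+\sigma)T$ and $2hb\le T$, this ends by time
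$$T+u(b+1)+\ell L\le2T+2t^*+2hb\le\kappa T.$$
No deposit is forfeited on the copies, and by (8) they yield at least $u-1/2$. Thus
$$\rho\le\frac{u+1/2}{n+u-3/2}.$$
The right side increases with $u$. Using (10) and letting $n\to\infty$ gives $\rho\le\sigma_\ell/(1+\sigma_\ell)$. Finally let $\ell\to\infty$. ∎

No policy guarantees more than 1, as a single project that pays only once shows. The first two rows and the uniform-grace column of the table in Section 1.2 are now established.

## 6. LIMITS ON POLYNOMIAL-TIME POLICIES

A *polynomial-time policy* is a possibly randomized algorithm that reads the whole instance and the history, and chooses each action in polynomial time. Deadlines are written in unary and the other data as binary rationals. In the *arithmetic model*, we instead count arithmetic operations and comparisons at unit cost. Their number must then be polynomial in $M$, the numbers of states and the deadlines.

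We use two published results.

- For each fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish $M$-vertex graphs that have an independent set of size at least $M^{1-\varepsilon}$ from those with none larger than $M^\varepsilon$ [13, 20].
- Every graph on $\binom{j+\ell-1}{\ell-1}\le(j+1)^{\ell-1}$ vertices contains an $\ell$-clique or an independent set of size $j+1$ [7].

The device of treating cliques as packing constraints follows Chekuri and Khanna [5].

**THEOREM 6.1.** *Fix rationals $0\le\sigma<1$ and $0<\delta<1$. Consider undiscounted instances with an arbitrary charge, a common deadline $T$ and grace period $\lfloor\sigma T\rfloor$.*

(a) *If a polynomial-time policy guarantees $2\sigma+\delta$, then NP = RP.*

(b) *If $\sigma=0$ and a polynomial-time policy guarantees $M^{-1+\delta}$ on $M$-project instances, then NP = RP.*

(c) *If a polynomial policy in the arithmetic model guarantees $\sigma+\delta$, then every problem in NP has a polynomial randomized algorithm with one-sided error in that model.*

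*Proof.* In (a) and (b) take $\ell=2$. In (c) take a constant $\ell$ with $\sigma_\ell\le\sigma+\delta/2$. The assumed guarantee is at least $\sigma_\ell+\theta$, where $\theta=\delta/2$ in (a) and (c), and $\theta=M^{-1+\delta}$ in (b). Take $\varepsilon=1/(2\ell)$ in (a) and (c), and $\varepsilon=\delta/3$ in (b).

Given an $M$-vertex graph, put
$$n\triangleq\lceil M^{1-\varepsilon}\rceil,\qquad Z\triangleq(\lfloor M^\varepsilon\rfloor+1)^{\ell-1}.$$
In all three cases, $\theta n-Z\to\infty$ as $M\to\infty$.

Apply Section 4 with $h=\ell$ and $N=M$. Use one color for each $\ell$-clique, plus one unused color so that $K\ge1$. Vertex $m$ becomes the project $P(A_m)$, where $A_m$ is the set of $\ell$-cliques containing $m$.

This instance has polynomially many states and a polynomial deadline. By (6), its data are computed in polynomially many arithmetic operations. When $\ell=2$ we have $p_k=\eta^k$, so the data also have polynomial bit length.

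Simulate the policy along its quiet run up to time $t^*$. Accept if the set $O$ of open projects contains no $\ell$-clique and $|O|\ge Z$. Acceptance implies that the graph has an independent set larger than $M^\varepsilon$. A graph without one is therefore never accepted.

Suppose instead that the graph has an independent set of size $n$. Its projects have pairwise disjoint color sets, so $V^*\ge n-1$ by Proposition 4.1. Fixing the policy's random bits gives a deterministic policy, whose value is at most $M$. If the simulation rejects for those bits, Propositions 4.2(b) and 4.3 bound the value by $\sigma_\ell n+Z+3$. Averaging over the bits,
$$(\sigma_\ell+\theta)(n-1)\le\sigma_\ell n+Z+3+M\,\mathbb P(\text{accept}).$$
For large $M$, it follows that $\mathbb P(\text{accept})\ge1/M$. Among $M$ independent simulations, one then accepts with probability at least $1-1/e$. This solves the NP-hard distinguishing problem with one-sided error. ∎

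Part (b) is essentially tight: by (4), working only on the best single project guarantees $1/M$. Part (c) uses numbers of exponential bit length when $\ell>2$. The arithmetic model may be much more powerful than the Turing model (see [4]), so (c) does not replace (a).

## 7. THE VALUE OF PROCRASTINATION

Under proportional grace, the restriction to nonprocrastinating rules in Theorem 5.2(b) is essential. Part (b) below uses the standard doubling technique [6].

**THEOREM 7.1.** *Let $\beta=1$ and let grace be proportional.*

(a) *For every $\sigma>0$ there is an $\alpha\in(0,1)$ such that the rule $I_m(d,i)=\lambda_m(d,i)/T_m^\alpha$ guarantees a constant strictly greater than $\sigma/(1+\sigma)$.*

(b) *For $\sigma\ge7$, an index rule computable in polynomial time guarantees $1$.*

*Proof.* (a) Define
$$v_0\triangleq(1+\sigma)^{2-1/\alpha},\qquad x\triangleq\int_0^\sigma(1+u)^\alpha\,du-v_0(1+\sigma)^\alpha.$$
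The integral is at least $\sigma+\alpha\int_0^\sigma\ln(1+u)\,du$, whereas $v_0=o(\alpha)$ as $\alpha\downarrow0$. Fix $\alpha\in(0,1)$ small enough that $x>\sigma$. We show that the rule guarantees $x/(1+x)$.

The rule is the MPI policy for the scaled net rewards $r_m/T_m^\alpha$. Apply Section 3 to the scaled projects, and multiply the contribution of project $m$ by $T_m^\alpha$. For the rule's value $V^I$ and any benchmark policy $\pi$, this gives
$$V^I=\int_0^\infty\mathbb E\sum_mT_m^\alpha k_m(c)\,dc,\qquad V^\pi\le\int_0^\infty\mathbb E\sum_mT_m^\alpha n_m(c)\,dc.$$
It suffices to compare the two sums for a fixed $c$ and sample path. Both vanish if $\tau=0$, so let $\tau>0$ and put $e\triangleq\tau/\sigma$.

Call project $m$ *long* if $T_m\ge e$, and *short* otherwise. Long projects have $G_m\ge\tau$, and hence $n_m\le k_m$. Write $ze$ and $ye$ for the totals of $n_m$ over short and long projects, respectively. Then $z\le1$ and $y\le\sigma$.

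Let $F_0$ and $F_1$ be the totals of $T_m^\alpha n_m/e^{1+\alpha}$ over short and long projects, respectively, and put
$$H\triangleq e^{-1-\alpha}\sum_mT_m^\alpha k_m-F_1.$$
Clearly $F_0\le z$.

Order the engagements counted by the $n_m$ by deadline. The $j$th has deadline at least $j$, and those of long projects come last. Since $(z+u)^\alpha\ge z(1+u)^\alpha$,
$$F_1\ge\int_0^y(z+u)^\alpha\,du\ge z\int_0^y(1+u)^\alpha\,du.\tag{11}$$

From the rule's first $\tau$ engagements, remove $n_m$ engagements of each long project $m$. There remain $(\sigma-y)e$ engagements, whose weights $T_m^\alpha$ sum to $e^{1+\alpha}H$. The $j$th of these in time order belongs to a project with $(1+\sigma)T_m\ge D_m\ge j$. Hence
$$(1+\sigma)H\ge\int_0^{\sigma-y}(1+\sigma)^{1-\alpha}v^\alpha\,dv.$$
The integrand is nonnegative, and it is at least $(1+\sigma)^\alpha$ for $v\ge v_0$. Therefore
$$(1+\sigma)H\ge\int_y^\sigma(1+u)^\alpha\,du-v_0(1+\sigma)^\alpha.\tag{12}$$

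Since $H\ge0$, $z\le1$ and $x>\sigma$, (11) and (12) give
$$F_1+(1+x)H\ge F_1+z(1+\sigma)H\ge zx\ge xF_0.$$
This rearranges to $F_1+H\ge\frac{x}{1+x}(F_0+F_1)$, as required.

(b) For $j\ge0$, let class $j$ consist of the projects with $2^{j-1}<T_m\le2^j$. Put $t_j\triangleq2^{j+1}-2$. Give a class-$j$ project in state $i$ the index $\lambda_m(t_{j+1}-t,i)$ at times $t_j\le t<t_{j+1}$, and index zero at all other times. This is an index rule because $t=D_m-d$, and its tables are computed by the algorithm of [18].

Class $j$ is live throughout its interval, since $t_{j+1}<8T_m\le D_m$. During that interval, the rule is the MPI policy for class $j$ alone, started from its initial states, with common extended deadline $2^{j+1}$. Each member of the class thus has a grace period of at least $2^j$, which is at least the largest deadline in the class. By Theorem 3.4, the rule earns at least $V_j^*$ from class $j$. Summing over classes and applying (4) completes the proof. ∎
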